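\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Wt}{\widetilde{W}}
\newcommand{\dW}[1]{d_{\mathrm{W}}(\mathcal{L}(#1),\mathcal{L}(Z))}

\begin{document}

\title{The Best Wasserstein Constant for the Single Server Queue\\ in Heavy Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-12mm}

\begin{abstract}
Gaunt and Walton bounded the Wasserstein distance between the normalised stationary waiting time of the M/G/1 queue and the exponential law by $2\eps$, where $\eps$ depends on the load and on three moments of the service time. We lower the constant $2$ to less than $1$ at every load. We lower it to $2/\e$ when $\eps\geq3/8$, and also when $\eps$ is below an absolute threshold, where $2/\e$ is best possible. Assuming only a finite second moment, we determine the distance up to a factor that tends to one in heavy traffic. For the G/G/1 queue, the best constant as $\eps\to0$ is $1-\e^{-2}$.
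\end{abstract}

\noindent{\bf AMS 2020 Subject Classification:} Primary 60K25; Secondary 60E15; 60F05; 90B22

\section{Introduction}

In the M/G/1 and G/G/1 queues, one server works through jobs of independent and identically distributed (IID) sizes that arrive according to a Poisson or a renewal process. Kingman \cite{kingman} showed that the rescaled stationary waiting time becomes exponential as the load approaches one. This paper is concerned with the exact size of the error in that approximation.

Stein's method has become a standard source of such error bounds in queueing theory, following Gurvich \cite{g14} and Braverman, Dai and Feng \cite{bdf}. For the single server, Huang and Gurvich \cite{hg} obtained moment bounds and Gaunt and Walton \cite{gw} obtained Wasserstein bounds. More recently, Braverman and Scully \cite{bs} have treated the G/G/1 workload, and Chatterjee, Maguluri and Mukherjee \cite{cmm} have found higher order rates for the M/G/1 sojourn time under moment matching conditions.

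The waiting time is a geometric sum, and the exponential approximation of such sums has a literature of its own; see Kalashnikov \cite{kal}. Brown \cite{brown} gave asymptotically tight bounds in the Kolmogorov metric. Pek\"oz and R\"ollin \cite{pr} gave Wasserstein bounds through the equilibrium coupling, which is the basis of one of the proofs in \cite{gw}. Shevtsova and Tselishchev \cite{st} extended these bounds to summands of either sign. They also raised the question of the asymptotically best constant, and bounded it from below. Bulinski and Slepov \cite{bsl} proved sharp estimates in the second order Zolotarev metric.

Consider the M/G/1 queue with service time $S$, load $\rho\in(0,1)$ and stationary waiting time $W$. Let $Z\sim\mathrm{Exp}(1)$, and put
\[
\delta=\frac{2\E[S]}{\E[S^2]}\frac{1-\rho}{\rho},\qquad \Wt=\delta W,\qquad \hat W=\rho\Wt,\qquad
\kappa=\frac{2\E[S]\E[S^3]}{3(\E[S^2])^2},\qquad \eps=\kappa\frac{1-\rho}{\rho}.
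\]
The Wasserstein distance $d_{\mathrm W}$ between two laws on the line is the $L^1$ distance between their distribution functions. In this notation, the upper bounds in Theorem 1.1 of \cite{gw} read
\begin{equation}\label{old}
\dW{\Wt}\leq2\eps,\qquad \dW{\hat W}\leq(1+2\kappa)(1-\rho).
\end{equation}
The rate is optimal, and we know of no smaller constants in the literature that cover all service distributions. Our main result is the following.

\begin{theorem}\label{main}
For the stationary M/G/1 queue with $\E[S^3]<\infty$, let
\[
\gamma(\eps)=\min\bigg\{1+\frac{3\eps}{2},\ \max\Big(1,\sqrt{\tfrac{3}{8\eps}}\Big)\bigg\}\leq\frac43 .
\]
Then, at every load,
\begin{equation}\label{all}
\dW{\Wt}\leq\frac2\e\,\gamma(\eps)\,\eps<\eps,\qquad
\dW{\hat W}\leq\Big(1+\frac2\e\,\gamma(\eps)\,\kappa\Big)(1-\rho).
\end{equation}
Moreover, there is an absolute constant $C>0$ such that
\begin{equation}\label{second}
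\dW{\Wt}\leq\frac2\e\,\eps-\frac1\e\,\eps^2+C\eps^3 ,
\end{equation}
and the M/M/1 queue attains this bound up to $O(\eps^3)$. In particular, with $\eps_0=1/(\e C)$,
\begin{equation}\label{sharp}
\dW{\Wt}\leq\frac2\e\,\eps\qquad\text{whenever }\eps\leq\eps_0\text{ or }\eps\geq\frac38,
\end{equation}
and the constant $2/\e$ cannot be reduced in the range $\eps\leq\eps_0$.
\end{theorem}

Thus the first bound in (\ref{old}) is more than halved at every load. In heavy traffic it is divided by $\e$, and (\ref{second}) identifies the worst case over all service distributions to second order. We have not computed $C$. We expect (\ref{sharp}) to hold for $\eps_0<\eps<3/8$ as well, but for general $S$ in that range we prove it only up to the factor $\gamma(\eps)$.

The next theorem shows that the constant $2/\e$ is attained in the limit by \emph{every} service distribution with a finite third moment. It also gives the error when that moment is infinite. Let $V$ have density
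\begin{equation}\label{fV}
f_V(v)=\frac{2\E[(\delta S-v)^+]}{\delta^2\E[S^2]},\qquad v\geq0,
\end{equation}
so that $\E[V]=\eps$. Let $\Gamma$ be a sum of two independent $\mathrm{Exp}(1)$ variables, independent of $V$, and put
\[
\theta=\E[\min(V,1)],\qquad \Delta=2\max_{x\geq0}\PP(\Gamma\leq x<\Gamma+V).
\]

\begin{theorem}\label{exact}
For the stationary M/G/1 queue with $\E[S^2]<\infty$, we have $3\theta/5\leq\Delta\leq2\theta$, and
\begin{equation}\label{twosided}
\big|\dW{\Wt}-\Delta\big|\leq8\theta^2\log(2/\theta)\qquad\text{if }\theta\leq1/4 .
\end{equation}
Now fix the law of $S$ and let $\rho\to1$. Then $\dW{\Wt}/\Delta\to1$, and the distance is $O(1-\rho)$ if and only if $\E[S^3]<\infty$. In that case
\begin{equation}\label{limits}
\frac{\dW{\Wt}}{1-\rho}\to\frac{2\kappa}{\e},\qquad
\frac{\dW{\hat W}}{1-\rho}\to
\begin{cases}1,&\kappa\leq1,\\ 1+2(\kappa-1)\e^{-\kappa/(\kappa-1)},&\kappa>1.\end{cases}
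\end{equation}
\end{theorem}

For a fixed, sufficiently regular summand, the first correction to the exponential limit is classical; see Siegmund \cite{sieg} and Blanchet and Glynn \cite{bg}. The limits (\ref{limits}) are what that correction suggests. The bounds (\ref{all})--(\ref{twosided}) go further, since they control the $L^1$ error uniformly over all service distributions.

For general arrivals the best constant is different. Let $W$ be the stationary waiting time of a stable G/G/1 queue. Let $\eta\in(0,1)$ be the probability that the associated random walk has a strict ascending ladder point, and let $Y_1$ be the first ladder height, conditioned to exist. Put
\begin{equation}\label{gg}
\Wt=\frac{1-\eta}{\eta\E[Y_1]}W,\qquad \eps=\frac{\E[Y_1^2]}{2(\E[Y_1])^2}\frac{1-\eta}{\eta}.
\end{equation}
For Poisson arrivals these agree with the earlier definitions. Theorem 1.2 of \cite{gw} again gives the bound $2\eps$.

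\begin{theorem}\label{ggthm}
With the supremum taken over all G/G/1 queues as above with $\E[Y_1^2]<\infty$ and $\eps\leq t$,
\[
\lim_{t\downarrow0}\ \sup\ \frac{\dW{\Wt}}{\eps}=1-\e^{-2}.
\]
The limit is the same if the supremum is taken over all geometric sums (\ref{geo}) with positive IID summands of finite variance.
\end{theorem}

The gap between $2/\e\approx0.736$ and $1-\e^{-2}\approx0.865$ is a lattice effect, similar to the one found by Esseen \cite{esseen} in the mean central limit theorem.

Our proofs start from the equilibrium coupling of \cite{pr,gw}. The constant $2$ there comes from a supremum bound on a derivative of the solution of the Stein equation. We work instead with a differential equation for the error itself. For Poisson arrivals, log-concavity of the waiting time distribution function gives differential inequalities for the error, and a Lyapunov function turns these into an $L^1$ bound.

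Section \ref{sec2} collects the facts we need about the two queues. Section \ref{sec31} derives identities for the error, and Section \ref{sec32} proves the inequalities for Poisson arrivals. Section \ref{sec4} proves (\ref{all}). Section \ref{sec5} proves Theorem \ref{exact} and completes the proof of Theorem \ref{main}. Section \ref{sec6} proves Theorem \ref{ggthm}.

\section{Properties of the M/G/1 and G/G/1 waiting times}\label{sec2}

We refer to Asmussen \cite{asm}, Chapters VIII and X, for the following facts. The stationary waiting time of the G/G/1 queue has the representation
\begin{equation}\label{geo}
W=\sum_{j=1}^{\Lambda}Y_j,\qquad \PP(\Lambda=n)=(1-\eta)\eta^n,\quad n\geq0,
\end{equation}
with the $Y_j$ IID and independent of $\Lambda$. With the scaling (\ref{gg}), $\Wt$ has mean one, and its summands $X_j$ have mean $(1-\eta)/\eta$.

For a non-negative variable $X$ with finite positive mean, let $X^e$ have the equilibrium density $\PP(X>x)/\E[X]$, $x\geq0$. Let $V$ have the law of $X_1^e$ and be independent of $\Wt$, so that $\E[V]=\eps$. We write $\theta=\E[\min(V,1)]\leq\eps$ in this generality too. From (\ref{geo}), $\E[\e^{-s\Wt}]=1/(1+s\E[\e^{-sV}])$. This is equivalent to the equilibrium coupling of \cite{pr,gw}:
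\begin{equation}\label{coupling}
\Wt+V\ \text{ has density }\ \PP(\Wt>x),\qquad x\geq0.
\end{equation}

For the M/G/1 queue, $\eta=\rho$ and $Y_1$ has the law of $S^e$, so $V$ has the density (\ref{fV}). The distribution function $F$ of $\Wt$ is then Lipschitz on $[0,\infty)$, with $F(0)=1-\rho$ and $F<1$. The next lemma is the known log-concavity of scale functions (see Kyprianou \cite{kyp}, Chapter 8). We include the short proof.

\begin{lemma}\label{lc}
For the M/G/1 queue and each $v\geq0$, the ratio $F(x-v)/F(x)$ is non-decreasing in $x\geq0$.
\end{lemma}

\begin{proof}
Let $A_t$ be the work arriving in $[0,t]$. Then $F(x)$ is the probability that the process $\delta(t-A_t)$ never falls below $-x$. This process tends to $+\infty$ and has no upward jumps. By the strong Markov property, for $x\geq v$ the ratio $F(x-v)/F(x)$ is the probability that it hits $v$ before falling below $v-x$. This is non-decreasing in $x$. For $x<v$ the ratio is zero.
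\end{proof}

\section{The equilibrium coupling and exponential approximation}\label{sec3}

\subsection{Identities for the error}\label{sec31}

In this subsection $\Wt$ is any normalised geometric sum. Let $F$, $G$ and $F_Z$ be the distribution functions of $\Wt$, $\Wt+V$ and $Z$, and write $\bar F=1-F$. For $x\geq0$ define
\[
D=F-F_Z,\qquad H=F_Z-G,\qquad u=F-G,
\]
\[
\tau(x)=\PP(V>x),\qquad \phi(x)=\e^{-x},\qquad g(x)=x\e^{-x}.
\]
These six functions are set to zero for $x<0$. We write $*$ for convolution and $\|\cdot\|_1$ for the $L^1$ norm. Since $\Wt$ and $Z$ have the same mean,
\begin{equation}\label{dist}
\dW{\Wt}=\|D\|_1=2\int_0^\infty D^+(x)\dd x .
\end{equation}

By (\ref{coupling}), $G'=\bar F$ on $(0,\infty)$. Hence
\begin{equation}\label{ode}
H(0)=0,\qquad H'=D=u-H,\qquad H=\phi*u\geq0 .
\end{equation}
Put
\[
k=\tau-\phi*\tau=\phi-\E[\phi(\cdot-V)].
\]
Since $u(x)=\E[\tau(x-\Wt)]$, (\ref{ode}) gives $D(x)=\E[k(x-\Wt)]$. Integrating gives $H=k*F=k*F_Z+k*D$, that is,
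\begin{equation}\label{Hid}
H=g*\tau+k*D .
\end{equation}
Differentiating, we have almost everywhere
\begin{equation}\label{Did}
D=g'*\tau+\big(D-\E[D(\cdot-V)]\big)-k*D .
\end{equation}
Also, for $x\geq0$,
\begin{equation}\label{ut}
\E[u(x-V)]=G(x)-\E[G(x-V)]=\int_0^x\tau(v)\bar F(x-v)\dd v=\phi*\tau(x)-D*\tau(x).
\end{equation}

When $\eps<\infty$ we define $\Sigma(x)=\int_0^xu(y)\dd y$ and $T=\eps-\Sigma$. Then
\begin{equation}\label{ST}
\Sigma(x)=H(x)+\int_0^xH(y)\dd y=\int_0^\infty\tau(v)F(x-v)\dd v,\qquad
T(x)=\int_0^\infty\tau(v)\bar F(x-v)\dd v .
\end{equation}

\begin{lemma}\label{apriori}
We have $\|D\|_1\leq\|k\|_1\leq2\theta$ and $D(x)\leq2\eps\e^{-x}$. If $\theta\leq1/4$, then $u$, $H$ and $|D|$ are bounded by $4\theta$.
\end{lemma}

\begin{proof}
The first claim follows from $\|\phi-\phi(\cdot-v)\|_1=2(1-\e^{-v})\leq2\min(v,1)$.

The second is an argument in the manner of Brown \cite{brown}. Suppose $\eps<\infty$, and let $N$ be the first $n$ with $X_1+\dots+X_n>x$. Lorden's inequality \cite{lorden} states that $\E[N]\leq x/\E[X_1]+\E[X_1^2]/(\E[X_1])^2$, and the right-hand side equals $(x+2\eps)/\E[X_1]$. As $-\log\eta\leq\E[X_1]$, Jensen's inequality gives $\bar F(x)=\E[\eta^N]\geq\e^{-x-2\eps}$.

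For the last claim, note that $\bar F$ is a probability density on $[0,\infty)$ bounded by one, and $\tau$ is non-increasing. So (\ref{ut}) is at most $\int_0^1\tau=\theta$. We also have $u(x+z)\geq u(x)-z$ for $x,z\geq0$, and $\PP(V\leq2\theta)\geq1/2$ by Markov's inequality. Therefore
\[
\theta\geq\E[u(x+2\theta-V)]\geq\tfrac12\big(u(x)-2\theta\big).
\]
Thus $0\leq u\leq4\theta$, and (\ref{ode}) gives the bounds on $H$ and $D$.
\end{proof}

\subsection{Inequalities for Poisson arrivals}\label{sec32}

From here until the end of Section \ref{sec5} the queue is M/G/1. The functions $D$ and $u$ are then continuous on $[0,\infty)$, with $D(0)=u(0)=1-\rho$, and $H>0$ on $(0,\infty)$. Put
\[
\mu=u/F,\qquad w=u/\bar F .
\]
Since $\mu(x)=1-\E[F(x-V)]/F(x)$, Lemma \ref{lc} shows that
\begin{equation}\label{mono}
\mu\text{ is non-increasing on }[0,\infty).
\end{equation}

\begin{lemma}\label{ineq}
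If $\E[S^3]<\infty$, then on $[0,\infty)$
\begin{align}
(1-\mu)u&\leq T,\label{i1}\\
\eps\bar F+\tfrac23u^2/\bar F&\leq T,\label{i2}\\
\Sigma&\leq\tfrac32\eps G,\label{i3}\\
\Sigma/F&\leq w(1+w).\label{i4}
\end{align}
\end{lemma}

\begin{proof}
By (\ref{mono}), $u(x-v)\geq\mu(x)F(x-v)$ for $v\geq0$. Hence $\E[u(x-V)]\geq\mu(x)G(x)=(1-\mu(x))u(x)$. Comparing (\ref{ut}) with (\ref{ST}) gives (\ref{i1}).

For (\ref{i2}), take $S$ independent of $\Wt$, and put $\xi=(\delta S+\Wt-x)^+\mathbf 1(\Wt\leq x)$ and $m_2=\delta^2\E[S^2]$. The quantities $\bar F(x)$, $u(x)$ and $T(x)-\eps\bar F(x)=\eps F(x)-\Sigma(x)$ are the expectations, on $\{\Wt\leq x\}$, of $f_V(v)$, $\tau(v)$ and $\int_v^\infty\tau$ evaluated at $v=x-\Wt$. By (\ref{fV}),
\[
\bar F(x)=\frac{2\E[\xi]}{m_2},\qquad u(x)=\frac{\E[\xi^2]}{m_2},\qquad T(x)-\eps\bar F(x)=\frac{\E[\xi^3]}{3m_2}.
\]
So (\ref{i2}) is the Cauchy--Schwarz inequality $(\E[\xi^2])^2\leq\E[\xi]\E[\xi^3]$.

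The function $\Sigma-\frac32\eps G$ vanishes at zero and has derivative $\bar F(w-\frac32\eps)$. Wherever this derivative is positive, (\ref{i2}) gives $\Sigma\leq\eps F-\frac23uw\leq\eps G$. The function therefore cannot increase while it is positive, which proves (\ref{i3}).

Finally, $c=\Sigma/F$ is non-decreasing by (\ref{ST}) and Lemma \ref{lc}. This means that $F'\leq u/c$ almost everywhere. Since $1+w=(1-G)/\bar F$,
\[
w'=-1+(1+w)\frac{F'}{\bar F}\leq-1+\frac{w(1+w)}{c}.
\]
Suppose that $w(1+w)<c$ at some point. Because $c$ is non-decreasing, $w$ would decrease from then on at a rate bounded away from zero. This contradicts $w\geq0$, and (\ref{i4}) follows.
\end{proof}

\section{Approximation of the waiting time distribution of the M/G/1 queue at every load}\label{sec4}

In this section $\E[S^3]<\infty$. By (\ref{dist}) and (\ref{ode}), we must bound the total rise of $H$. A bound on the maximum of $H$ is not enough, because $D$ may change sign several times. The next two lemmas limit how far $H$ can fall between two rises.

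If $D(a)=0$, then $F(a)=F_Z(a)$ and $u(a)=H(a)$, so $w(a)=\e^aH(a)$. Since $F$ is non-decreasing, $D(a-y)\leq\e^{-a}(\e^y-1)$ for $0\leq y\leq a$. Integrating,
\begin{equation}\label{left}
\e^aH(a-v)\geq w(a)-(\e^v-1-v)\quad(0\leq v\leq a),\qquad w(a)\leq\e^a-1-a ,
\end{equation}
where the second inequality is the case $v=a$ of the first.

\begin{lemma}\label{zero}
Every zero of $D$ in $[0,\infty)$ is at least $\log2$.
\end{lemma}

\begin{proof}
Suppose that $D(a)=0$ with $0<a<\log2$, and write $w=w(a)>0$. We have $\e^v-1-v\leq v^2$ on $[0,1]$. By (\ref{left}), $w\leq a^2$ and $w\leq1-\log2<4/9$. By (\ref{ST}) and (\ref{left}),
\[
\e^a\Sigma(a)\geq w+\int_0^{\sqrt w}(w-v^2)\dd v=w\big(1+\tfrac23\sqrt w\big)\geq w(1+w).
\]
Now (\ref{i4}) gives $\e^aF(a)\geq1$, that is, $\e^a\geq2$. This is a contradiction.
\end{proof}

\begin{lemma}\label{descent}
Suppose that $D(a)=D(b)=0$ and $D<0$ on $(a,b)$, where $0<a<b$. Then
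\[
(\e-1)\big(H(a)-H(b)\big)\leq T(a)-T(b).
\]
\end{lemma}

\begin{proof}
Write
\[
d=H(a)-H(b),\quad \sigma=T(a)-T(b),\quad t=b-a,\quad \ell=\e^{-a}-\e^{-b},\quad A=\e^a,
\]
and put $w=w(a)$, $m=\mu(b)$ and $\beta=1-m$. Since $H(b)=mF_Z(b)$, we have
\[
d_1:=H(a)-mF_Z(a)=d+m\ell>0 .
\]

On $[a,b]$, (\ref{mono}) gives $F\geq G/\beta$. Thus $z=\beta-G$ satisfies $z'=F-1\geq-z/\beta$, and so $z(b)\geq z(a)\e^{-t/\beta}$. The end values are $z(b)=\beta\e^{-b}$ and $z(a)=\beta\e^{-a}+d_1$. It follows that
\[
mt\geq\beta\log(1+Ad_1/\beta).
\]
As $H(a)\leq F_Z(a)$, we have $d_1\leq\beta H(a)$. So $Ad_1/\beta\leq w\leq A-1-a$ by (\ref{left}). Using $\log(1+y)\geq2y/(2+y)$ for $y\geq0$, we obtain
\[
mt\geq L(d+m\ell),\qquad L=\frac{2A}{A+1-a}.
\]
Next, $\sigma=\int_a^bu\geq m\int_a^bF$. The last integral equals $t-\ell-d$, and it is at least $tF_Z(a)$. This gives the two bounds
\begin{equation}\label{two}
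\sigma\geq Ld+m\big((L-1)\ell-d\big),\qquad \sigma\geq\frac{2(A-1)}{A+1-a}\,d .
\end{equation}
We also have $d\leq H(a)(1-\e^{-t})=w\ell$, because $\e^xH(x)$ is non-decreasing by (\ref{ode}). Since $\e-1<1.73$, it is enough to show that $\sigma\geq1.73d$. By Lemma \ref{zero} there are three cases.

If $\log2\leq a\leq1$, then $(1-a)\e^{-a}\leq0.154$. So $L\geq1.73>\e-1\geq1+w$, and the first bound in (\ref{two}) gives $\sigma\geq Ld$.

If $1\leq a\leq1.48$, then $L\geq2$. Also $m\leq\mu(a)=w/(A-1)$ and $\ell\geq d/w$. The first bound in (\ref{two}) gives
\[
\frac\sigma d\geq2-\frac{(w-1)^+}{A-1}\geq2-\Big(1-\frac{1+a}{A-1}\Big)^+\geq1.73 .
\]
Here we used that $(1+a)/(\e^a-1)$ is decreasing and that $\e^{1.48}=4.3929\ldots$

If $a\geq1.48$, then $(2-a)/(A-1)\leq0.154$, and the second bound in (\ref{two}) gives $\sigma\geq1.73d$.
\end{proof}

We now introduce the Lyapunov function
\[
\Psi(t,h)=t\e^{h/t-1},\qquad t>0,\ h\geq0,
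\]
which satisfies $\Psi(t,h)\geq h$. For $h\leq t$, it is the largest value that $H$ would reach from $(T,H)=(t,h)$ under the dynamics $u=T$.

\begin{proposition}\label{lyap}
Let $\gamma\geq1$, and let $x_0\geq0$ satisfy $D(x_0)\geq0$. Suppose that
\begin{equation}\label{Q}
H(u-T)\leq(\gamma-1)uT
\end{equation}
at every $x\geq x_0$ with $D(x)\geq0$. Then
\[
H(x_0)+\int_{x_0}^\infty D^+(x)\dd x\leq\Psi\big(\gamma T(x_0),H(x_0)\big).
\]
Condition (\ref{Q}) holds at every point where $D\geq0$ and $u\leq\gamma T$.
\end{proposition}

\begin{proof}
The last statement holds because $D\geq0$ means $H\leq u$.

Note that $T>0$ by (\ref{i2}). Let $\Omega=\Psi(\gamma T,H)-H$, which is non-negative and continuously differentiable. From $T'=-u$ and $H'=u-H$,
\[
\Omega'=\frac{\e^{H/(\gamma T)-1}}{T}\big[H(u-T)-(\gamma-1)uT\big]-D .
\]
So $\Omega'\leq-D$ at every $x\geq x_0$ with $D(x)\geq0$.

Let $(a,b)\subset(x_0,\infty)$ be an interval as in Lemma \ref{descent}, with $d$ and $\sigma$ as in its proof. At both endpoints $u=H>0$, and so (\ref{Q}) gives $H\leq\gamma T$. The line segment from $(\gamma T(a),H(a))$ to $(\gamma T(b),H(b))$ therefore lies in $\{0\leq h\leq t\}$. Along this segment, with $r=1-h/t\in[0,1]$, the derivative of $\Psi(t,h)-h$ is
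\[
\e^{-r}\big[d(\e^r-1)-\gamma\sigma r\big]\leq r\e^{-r}\big[(\e-1)d-\sigma\big]\leq0 .
\]
Hence $\Omega(b)\leq\Omega(a)$.

Now take any $x\geq x_0$ with $D(x)\geq0$. The subset of $(x_0,x)$ on which $D<0$ is a countable disjoint union of such intervals, so the integral of $\Omega'$ over it is non-positive. Thus
\[
\int_{x_0}^xD^+\leq\Omega(x_0)-\Omega(x)\leq\Omega(x_0).
\]
Taking the supremum over these $x$ completes the proof.
\end{proof}

\noindent{\bf Proof of (\ref{all}).}
Take $x_0=0$ in Proposition \ref{lyap}. Since $\Psi(\gamma\eps,0)=\gamma\eps/\e$, any admissible $\gamma$ gives $\dW{\Wt}\leq2\gamma\eps/\e$. We verify (\ref{Q}) for two choices of $\gamma$.

First, (\ref{i2}) and the arithmetic--geometric mean inequality give $T\geq u\sqrt{8\eps/3}$. So $\gamma=\max(1,\sqrt{3/(8\eps)})$ is admissible.

Second, (\ref{i1}) gives both $u-T\leq\mu u$ and $\mu G=(1-\mu)u\leq T$. By (\ref{ST}) and (\ref{i3}), $H\leq\Sigma\leq\frac32\eps G$. Hence
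\[
H(u-T)\leq\tfrac32\eps G\mu u\leq\tfrac32\eps uT,
\]
and $\gamma=1+3\eps/2$ is admissible.

The second choice is at most $4/3$ when $\eps\leq2/9$, and the first is at most $4/3$ when $\eps\geq2/9$. As $8/(3\e)<1$, the bound for $\Wt$ follows. As in \cite{gw}, the triangle inequality gives $\dW{\hat W}\leq\rho\,\dW{\Wt}+1-\rho$, which yields the bound for $\hat W$. \hfill$\Box$

\begin{remark}
If $S$ has non-decreasing mean residual life and $\E[S^3]<\infty$, then (\ref{sharp}) holds at every load. Indeed, $S^e$ then has non-increasing failure rate, a property that geometric compounding preserves (Shanthikumar \cite{shan}). So the mean residual life $1+w$ of $\Wt$ is non-decreasing. Hence $T(x)=\int_x^\infty w\bar F\geq w(x)(1-G(x))\geq u(x)$, and $\gamma=1$ is admissible.
\end{remark}

\section{Approximation of the waiting time distribution of the M/G/1 queue in heavy traffic}\label{sec5}

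We first prove Theorem \ref{exact}, and then use it in the proof of (\ref{second}).

\vspace{3mm}

\noindent{\bf Proof of Theorem \ref{exact}.}
We have $g*\tau(x)=\PP(\Gamma\leq x<\Gamma+V)$. For $x>0$ its derivative is
\[
g'*\tau(x)=g(x)-\E[g(x-V)]=g(x)\big(1-\E[(1-V/x)^+\e^V]\big).
\]
The last factor is non-increasing in $x$. So $g*\tau$ is unimodal, and $\|g'*\tau\|_1=\Delta$. Since $g$ is a probability density bounded by one, $g*\tau\leq\int_0^1\tau=\theta$. Since $g\geq0.3$ on $[1/2,3/2]$, we have $g*\tau(3/2)\geq0.3\theta$. This proves the bounds on $\Delta$.

Suppose that $\theta\leq1/4$, and let $\mathrm{TV}$ denote total variation on the whole line. By (\ref{mono}), $\mathrm du\leq\mu\dd F$ on $(0,\infty)$. By Lemma \ref{apriori}, $\mu\leq\min(1,4\theta/F)$, and the jump of $u$ at zero is $F(0)\leq4\theta$. As $u$ vanishes at $\pm\infty$, its total variation is twice its positive variation. Thus
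\[
\mathrm{TV}(u)\leq2\int_0^1\min(1,4\theta/y)\dd y=8\theta\log\frac{\e}{4\theta}.
\]
Also $\mathrm{TV}(D)\leq\mathrm{TV}(u)+\|D\|_1$ by (\ref{ode}). For every $v\geq0$,
\[
\|D-D(\cdot-v)\|_1\leq\min\big(v\,\mathrm{TV}(D),2\|D\|_1\big)\leq\min(v,1)\Big(8\theta\log\frac{\e}{4\theta}+2\theta\Big).
\]
Substituting this and $\|k*D\|_1\leq4\theta^2$ into (\ref{Did}) gives
\begin{equation}\label{L1}
\|D-g'*\tau\|_1\leq\theta^2\Big(8\log\frac{\e}{4\theta}+6\Big)\leq8\theta^2\log\frac2\theta ,
\end{equation}
which proves (\ref{twosided}).

Now fix the law of $S$ and let $\rho\to1$. Then $V=\delta V_0$ in law, where the law of $V_0$ is fixed. So $\theta\to0$, and $\dW{\Wt}/\Delta\to1$. Moreover, $\theta/\delta=\E[\min(V_0,1/\delta)]$ increases to $\E[V_0]$, which is finite exactly when $\E[S^3]$ is.

Suppose that it is finite. Then $g'*\tau=\eps\E[g'(\cdot-V^e)]$ and $V^e\to0$ in probability. By (\ref{L1}), $D/\eps\to g'$ in $L^1$. Since $\|g'\|_1=2/\e$, the first limit in (\ref{limits}) follows. Finally,
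\[
\frac{\dW{\hat W}}{1-\rho}=\frac{\rho}{1-\rho}\int_0^\infty\big|D(x)+\e^{-\rho x}-\e^{-x}\big|\dd x\to\int_0^\infty|\kappa(1-x)+x|\,\e^{-x}\dd x ,
\]
and evaluating the integral gives the second limit. \hfill$\Box$

\vspace{3mm}

\noindent{\bf Proof of (\ref{second}) and (\ref{sharp}).}
All constants in this proof, including those implied by $O(\cdot)$, are absolute. By (\ref{all}), it is enough to prove (\ref{second}) for small $\eps$. Put
\[
\nu=\E[\min(V^e,1)].
\]
The density $\tau/\eps$ of $V^e$ is at most $1/\eps$, so $\nu\geq\eps/2$.

We first claim that there is a constant $c_0>0$ such that
\begin{equation}\label{spread}
\E\big[g\big(r+(x-V^e)^+\big)\big]\leq\e^{-1}-c_0\nu^2,\qquad x\geq0,\quad0\leq r\leq1/2 .
\end{equation}
Indeed, $\e^{-1}-g(y)$ is at least a constant multiple of $\min(|y-1|,1/2)^2$ for $y\geq0$. With $y_0=x+r-1$,
\[
\big|r+(x-V^e)^+-1\big|\geq\min\big(|V^e-y_0|,1/2\big).
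\]
As $V^e$ has a non-increasing density, $\PP(|V^e-y_0|\leq y)\leq\PP(V^e\leq2y)$. So the right-hand side of the last display has second moment at least $\nu^2/4$, and (\ref{spread}) follows.

Let $\nu_0$ be a small constant. If $\nu\geq\nu_0$, then (\ref{twosided}) and (\ref{spread}) with $r=0$ give
\[
\dW{\Wt}\leq2\eps/\e-2c_0\nu_0^2\eps+8\eps^2\log(2/\eps),
\]
which implies (\ref{second}) for small $\eps$.

Suppose now that $\nu<\nu_0$. For a fixed bounded Lipschitz function $f$ on the line, $f*\tau=\eps f+O(\eps\nu)$ uniformly. Lemma \ref{apriori} gives $|D|\leq4\eps$ and $|k*D|\leq8\eps^2$. By (\ref{Hid}) and (\ref{ode}), we have uniformly on $[0,\infty)$
\begin{equation}\label{HK}
H=\eps g+O(\eps\nu),\qquad \phi*D=H-\phi*H=\eps(x-x^2/2)\e^{-x}+O(\eps\nu).
\end{equation}
By (\ref{ST}), $\Sigma=\eps F_Z+O(\eps\nu)$ and $T=\eps\e^{-x}+O(\eps\nu)$ on $[0,2]$. On $[1/4,2]$ both $\mu$ and $w$ are $O(\eps)$, and (\ref{i4}) and (\ref{i1}) give
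\[
\frac{\bar F\,\Sigma}{F(1+w)}\leq u\leq\frac{T}{1-\mu}.
\]
Both bounds equal $\eps\e^{-x}+O(\eps\nu)$. Therefore
\begin{equation}\label{Dpt}
D(x)=\eps(1-x)\e^{-x}+O(\eps\nu),\qquad 1/4\leq x\leq2 .
\end{equation}
If $\nu_0$ is small enough, then $D(2)<0$. By Lemma \ref{zero} and (\ref{Dpt}), the first zero $x_1$ of $D$ satisfies $x_1=1+O(\nu)$.

From (\ref{Dpt}) and $|D|\leq4\eps$ we get $D(x_1-v)=O(\eps(\nu+\min(v,1)))$ for all $v\geq0$. Hence $D*\tau(x_1)=O(\eps^2\nu)$. From (\ref{HK}) we get $\phi*D*\tau(x_1)=\eps^2/(2\e)+O(\eps^2\nu)$. Write $\zeta=(x_1-V^e)^+$ and recall that $k=\tau-\phi*\tau$. Then (\ref{Hid}) and (\ref{ST}) become
\begin{equation}\label{atx1}
H(x_1)=\eps\E[g(\zeta)]-\frac{\eps^2}{2\e}+O(\eps^2\nu),\qquad T(x_1)=\eps\E[\e^{-\zeta}]+O(\eps^2\nu).
\end{equation}

Let $\gamma_1=1/(1-\mu(x_1))=1+O(\eps)$. By (\ref{mono}) and (\ref{i1}), $u\leq\gamma_1T$ on $[x_1,\infty)$. So Proposition \ref{lyap} applies with $x_0=x_1$. Put
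\[
r=1-\frac{H(x_1)}{\gamma_1T(x_1)}.
\]
Then $r\geq0$, because $H(x_1)=u(x_1)$. Also $r=O(\nu)$, because $H(x_1)$ and $T(x_1)$ both equal $\eps/\e+O(\eps\nu)$. We take $\nu_0$ small enough that $r\leq1/2$. Since $D>0$ on $[0,x_1)$, Proposition \ref{lyap}, (\ref{atx1}) and (\ref{spread}) give
\begin{align*}
\int_0^\infty D^+\leq\Psi\big(\gamma_1T(x_1),H(x_1)\big)&=\e^{-r}\big(H(x_1)+r\gamma_1T(x_1)\big)\\
&=\eps\E[g(r+\zeta)]-\frac{\eps^2}{2\e}+O(\eps^2\nu)\\
&\leq\frac\eps\e-\frac{\eps^2}{2\e}-c_0\eps\nu^2+O(\eps^2\nu).
\end{align*}
Completing the square in $\nu$ shows that the sum of the last two terms is at most a constant multiple of $\eps^3$. By (\ref{dist}), this proves (\ref{second}). Together with (\ref{all}), it gives (\ref{sharp}).

For the M/M/1 queue, $\kappa=1$, $\rho=1/(1+\eps)$ and $H(x)=\e^{-\rho x}-\e^{-x}$. This function is unimodal, so
\[
\dW{\Wt}=2\max H=2\eps(1+\eps)^{-1-1/\eps}=\frac2\e\,\eps-\frac1\e\,\eps^2+O(\eps^3).
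\]
This proves the optimality statements and completes the proof of Theorem \ref{main}. \hfill$\Box$

\section{Approximation of the waiting time distribution of the G/G/1 queue}\label{sec6}

Lemma \ref{lc} fails for general geometric sums, and $u/\eps$ can oscillate with an amplitude of order one on the scale $\eps$. We show that the worst oscillation is a sawtooth. We use the following theorem of Wiener (Rudin \cite{rudin}, Theorem 9.3): if $\omega\in L^\infty(\mathbb R)$, $f\in L^1(\mathbb R)$ and $f*\omega=0$, then the Fourier transform of $\omega$ is supported in the zero set of that of $f$. The same holds for a probability measure in place of $f$, as one sees by convolving it with a Gaussian density.

\vspace{3mm}

\noindent{\bf Proof of Theorem \ref{ggthm}.}
Consider a sequence of geometric sums, indexed by $n$, with $\eps_n\to0$. In law, $V_n=UR_n$, where $U$ is uniform on $[0,1]$ and $R_n$ is an independent size-biased summand. We have $\E[R_n]=2\eps_n$. For the upper bound we may pass to a subsequence along which $R_n/\eps_n$ converges in law to some $R$, and the law of $V_n^e$ converges vaguely to a sub-probability measure $M$ on $[0,\infty)$. Put $m_0=M(\{0\})$. For every $y>0$,
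\[
\E[\min(V_n/\eps_n,y)]=\PP(V_n^e\leq y\eps_n),
\]
and so $\E[R]=2\E[UR]\leq2m_0$.

Fix $x>0$ that is not an atom of $M$, and put $h=g*M(x)$ and $p=\phi*M(x)$. By (\ref{Hid}), (\ref{ut}) and Lemma \ref{apriori}, whenever $x_n\to x$,
\begin{equation}\label{conv}
H_n(x_n)/\eps_n\to h,\qquad \E[u_n(x_n-V_n)]/\eps_n\to p .
\end{equation}
Let $\omega_n(z)=u_n(x+\eps_nz)/\eps_n$, which lies in $[0,4]$ for large $n$. The function
\[
\omega_n(z)+\int_0^z\bar F_n(x+\eps_ny)\dd y
\]
is non-decreasing for $z\geq-x/\eps_n$, and its integrand tends to $\e^{-x}$. By Helly's theorem, every subsequence has a further subsequence along which $\omega_n\to\omega$ almost everywhere, where $\omega(z)+z\e^{-x}$ is non-decreasing. Passing to the limit in (\ref{conv}) against test functions gives $\E[\omega(z-UR)]=p$ for almost every $z$.

For $\xi\neq0$, the imaginary part of $\E[\e^{\mathrm i\xi UR}]$ is $\E[(1-\cos\xi R)/(\xi R);R>0]$. It vanishes only if $\xi R\in2\pi\mathbb Z$ almost surely, and in that case $\E[\e^{\mathrm i\xi UR}]=\PP(R=0)$. There are thus two possibilities.

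If the characteristic function of $UR$ has no zeros, then $\omega=p$ almost everywhere by Wiener's theorem. Otherwise $R$ is positive and lattice, with maximal span $s\leq\E[R]\leq2m_0$, and the zeros are the non-zero multiples of $2\pi/s$. A bounded function with spectrum in this set has period $s$ and mean zero, and Wiener's theorem shows that $\omega-p$ is such a function. Its derivative plus $\e^{-x}$ is a non-negative periodic measure with mass $s\e^{-x}$ per period. So $\omega-p$ is an average of translates of the sawtooth $s\e^{-x}(\frac12-\{z/s\})$, where $\{\cdot\}$ denotes the fractional part.

In both cases, Jensen's inequality bounds the mean of $(\omega-h)^+$ by
\[
B(x)=\E\big[\big(g'*M(x)+m_0\e^{-x}(2U-1)\big)^+\big],
\]
since $p-h=g'*M(x)$. Recall that $D_n=u_n-H_n$, $s\leq2$ and $\omega\leq4$. For every $L>0$ we conclude that
\[
\limsup_{n\to\infty}\frac1L\int_0^L\frac{D_n^+(x+\eps_nz)}{\eps_n}\dd z\leq B(x)+\frac8L .
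\]
Integrate this over $x\in[0,K]$, using Fatou's lemma and $|D_n|\leq4\eps_n$, and then let $L\to\infty$. By Lemma \ref{apriori}, $\int_K^\infty D_n^+\leq2\eps_n\e^{-K}$, so we may then let $K\to\infty$. Separating the atom of $M$ at zero from the rest of $M$, we obtain
\begin{align*}
\limsup_{n\to\infty}\frac1{\eps_n}\int_0^\infty D_n^+\leq\int_0^\infty B
&\leq m_0\int_0^\infty\e^{-x}\E[(2U-x)^+]\dd x+(1-m_0)\int_0^\infty(g')^+\\
&=m_0\frac{1-\e^{-2}}2+\frac{1-m_0}{\e}\leq\frac{1-\e^{-2}}2 .
\end{align*}
By (\ref{dist}), this is the required upper bound.

For the lower bound, let the inter-arrival times equal $2$. Let the service time be $3$ with probability $\eta/(1+\eta)$, and $1$ otherwise. The associated random walk is simple, its ladder probability is $\eta$, and $Y_1=1$. Thus $\Wt=2\eps\Lambda$ and $\bar F(x)=(1+2\eps)^{-\lfloor x/(2\eps)\rfloor-1}$. As $\eta\to1$, uniformly on compact sets,
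\[
D(x)/\eps=\e^{-x}\big(2-2\{x/(2\eps)\}-x\big)+O(\eps).
\]
Averaging over the fractional part gives
\[
\liminf_{\eta\to1}\frac1\eps\int_0^\infty D^+\geq\int_0^\infty\e^{-x}\E[(2U-x)^+]\dd x=\frac{1-\e^{-2}}2 ,
\]
which matches the upper bound. \hfill$\Box$

\end{document}
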